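# Private Isotonic Regression on Every Partial Order in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study isotonic regression under pure differential privacy when the covariates lie in an arbitrary finite partially ordered set. The known algorithm for this problem takes time exponential in the width of the order, and Ghazi, Kamath, Kumar and Manurangsi (2022) asked whether it can be sped up. We give a polynomial-time algorithm for every order and every Lipschitz loss. It also improves the known error bound.

We further identify how the error depends on the order. The governing quantity is $\ln N$, where $N$ is the number of upper sets. For monotone classification, one minimum cut attains excess empirical risk $12\ln N/(\varepsilon n)$, which is optimal up to a universal constant on every order. For real-valued regression, our bounds are optimal up to a factor polylogarithmic in the inverse of the target accuracy.

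## 1 Introduction

Monotonicity is among the most common structural assumptions in statistics and machine learning. With several covariates it refers to a partial order, and the resulting estimators can be computed by network flow methods. When the records are sensitive, the fitted function must also reveal little about any one of them.

Our main contribution is a way of randomizing these flow problems that gives privacy and keeps them tractable. We attach a random reward to each *corner* of a level set, meaning a minimal element of the set or a maximal element of its complement. A level set has few corners, so the rewards cost little accuracy. Raising one reward offsets the influence of one record. Finally, the negative of the total reward is submodular, so the perturbed problem is still a minimum cut problem.

Section 2 describes the problem, and section 3 states our results and the background they need. The later sections develop the method, first for sets and then for real-valued functions.

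## 2 Overview of Isotonic Models and Privacy

Let $X$ be a partially ordered set with $m\ge2$ elements. Its *width* $w$ is the size of its largest antichain. A set $U\subseteq X$ is an *upper set* if $x\in U$ and $x\le x'$ imply $x'\in U$. Write $\mathcal U$ for the family of upper sets and $N=|\mathcal U|$. Upper sets correspond bijectively to antichains, so
$$\max\{2^w,\ m+1\}\le N\le (m+1)^w. \tag{1}$$

A dataset $S$ consists of $n$ records $(x_i,y_i)\in X\times[0,1]$. The loss $\ell(v,y)$ is Lipschitz in $v\in[0,1]$. We take the Lipschitz constant to be 1, since all upper bounds scale linearly with it. Isotonic regression is the problem
$$\min_{f:X\to[0,1]\ \text{monotone}} F_S(f),\qquad F_S(f)=\sum_{i=1}^n\ell(f(x_i),y_i). \tag{R}$$
The *excess risk* of $f$ is $(F_S(f)-F_S(f^*))/n$, where $f^*$ solves (R). With binary labels, the corresponding classification problem is
$$\min_{U\in\mathcal U}\ \#\{i:\mathbf 1[x_i\in U]\ne y_i\}, \tag{C}$$
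and its excess risk is normalized in the same way.

### 2.1 Privacy Constraints

An algorithm is *$\varepsilon$-private* if replacing one record changes the probability of every event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). The order $X$ is public, and we assume $0<\varepsilon\le1/2$ throughout.

Ghazi et al. (2022) gave an $\varepsilon$-private algorithm for (R) with expected excess risk
$$O\!\left(\frac{w\log m\,\log^2(2+\varepsilon n)}{\varepsilon n}\right). \tag{2}$$
They also proved a lower bound of order $\min\{1,(w+\log m)/(\varepsilon n)\}$. They showed that neither bound can be substantially improved without using more of the structure of $X$.

### 2.2 The Computational Obstacle

The algorithm behind (2) repeatedly applies the exponential mechanism (McSherry and Talwar, 2007) to families of upper sets. This is efficient for total orders. In general it takes time exponential in $w$, and its authors left open whether it can be made faster.

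A direct implementation faces a well-known barrier. Even with no data, the exponential mechanism samples a uniformly random upper set. An efficient approximate sampler would approximately count upper sets, which is equivalent to approximately counting independent sets in bipartite graphs (Dyer et al., 2004). No polynomial-time algorithm is known for that problem. We therefore use a different output distribution.

## 3 Background and Outline of Main Results

Define
$$\Lambda=\log_2\!\Big(2+\frac{\min\{m,\varepsilon n\}}{\ln N}\Big).$$

**Theorem 1.** *There are $\varepsilon$-private algorithms, running in time polynomial in $m$ and $n$, with the following expected excess risks on every order and every dataset.*

**I.** *For (C): at most $12\ln N/(\varepsilon n)$.*

**II.** *For (R) with any Lipschitz loss: $O\big(\Lambda^2\ln N/(\varepsilon n)\big)$.*

**III.** *For (R) with a Lipschitz loss that is convex in $v$: $O\big(\Lambda\,(\ln N+w\ln(2\Lambda))/(\varepsilon n)\big)$.*

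*Conversely:*

**IV.** *On every order, every $\varepsilon$-private algorithm has expected excess risk $\Omega(\min\{1,\ln N/(\varepsilon n)\})$ on some dataset. This holds for (C), and for (R) with absolute or squared loss.*

*All implied constants are universal.*

By (1), part II is never worse than (2) up to a constant, so it answers the question of section 2.2. Parts II and IV show that the number of records needed for a small excess risk $\alpha$ lies between
$$\Omega\Big(\frac{\ln N}{\varepsilon\alpha}\Big)\quad\text{and}\quad O\Big(\frac{\ln N}{\varepsilon\alpha}\log^2\frac1\alpha\Big).$$
For convex losses, $\log^2(1/\alpha)$ improves to $\log(1/\alpha)\log\log(1/\alpha)$. Thus the dependence on the order is determined up to a constant. We do not determine whether a logarithmic factor in $1/\alpha$ is needed for (R).

As an example, the Boolean cube $\{0,1\}^d$ has $\ln N=\Theta(2^d/\sqrt d)$ (Hansel, 1966). There, (2) exceeds the lower bound by a factor $d\log^2(\varepsilon n)$, and the running time is exponential in the width $\Theta(m/\sqrt d)$. Part III exceeds the lower bound by $O(\log d\,\log\log d)$ and takes polynomial time.

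### 3.1 Outline

Section 4 introduces corners and solves (C). Section 5 applies the same perturbation at several resolutions to handle general losses. Section 6 gives the sharper algorithm for convex losses. Section 7 proves the lower bound and uses it to tune the algorithms without computing $N$. The longer proofs are in the appendix.

### 3.2 Related Work

Our algorithms perturb the objective, as do those of Chaudhuri et al. (2011). The privacy proofs translate exponential noise, an argument familiar from Kalai and Vempala (2005) and from report-noisy-max (see Ding et al., 2021). Neel et al. (2019) perturb discrete learning problems on a separator set, and Dalirrooyfard et al. (2023) perturb the terminal edges of a cut problem. Applied to upper sets, these methods place independent noise on the membership of every element. That noise accumulates polynomially in $m$ even on a chain, where $\ln N=\ln(m+1)$.

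Solving convex problems by cuts at successive levels is classical. See Hochbaum and Queyranne (2003) for order constraints, and Koepke and Meila (2013) for a treatment of total variation models by level-set integrals and recursive cuts. The layered graph for nonconvex losses is due to Ishikawa (2003), and Bach (2018) studies nonconvex isotonic regression through submodularity. Dyadic subdivision of the range is also the basis of the algorithm of Ghazi et al. (2022).

Our lower bound combines a theorem of Linial and Saks (1985) with a packing argument in the style of Hardt and Talwar (2010). Feldman and Xiao (2015) showed that complete mistake trees obstruct purely private learning. We give a direct proof of the version we need.

### 3.3 Closures and Submodular Functions

For a vector $c$ and a set $U$, write $c(U)=\sum_{x\in U}c_x$. The family $\mathcal U$ is closed under union and intersection. A function $G$ on $\mathcal U$ is *submodular* if $G(U\cap V)+G(U\cup V)\le G(U)+G(V)$.

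A *closure* in a directed graph is a set of nodes with no outgoing arc. For arbitrary real node costs, a minimum cost closure is found by one minimum cut (Picard, 1976). This remains true when some nodes are forced in or out.

We count arithmetic operations, exact draws of exponential variables, and evaluations of the loss at unit cost. Section 6 also evaluates the right derivative of the loss.

## 4 The Corner Structure of Upper Sets

**Definition 2 (Corners).** For each $a\in X$, introduce two symbols $a^+$ and $a^-$, said to be *located at* $a$. The corners of $U\in\mathcal U$ are
$$\partial U=\{a^+: a\text{ is minimal in }U\}\ \cup\ \{a^-: a\text{ is maximal in }X\setminus U\}.$$

Both parts of $\partial U$ come from antichains, so $|\partial U|\le 2w$. The three parts of the next lemma provide privacy, tractability and accuracy, respectively.

**Lemma 3.**

**I.** *For every $U\in\mathcal U$ and $x\in X$, there is a corner $\kappa(U,x)\in\partial U$ that is absent from $\partial V$ whenever $V\in\mathcal U$ disagrees with $U$ at $x$. If $A\subseteq U\subseteq B$ are upper sets and $x\in B\setminus A$, then $\kappa(U,x)$ is located in $B\setminus A$.*

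**II.** *For nonnegative rewards $\xi$ on the symbols, $V\mapsto-\xi(\partial V)$ is submodular. It can be added to the cost of a closure problem using $2m$ auxiliary nodes.*

**III.** *Let $Y_\kappa\ge0$ be independent with $\mathbb E e^{Y_\kappa/2}\le K$, and let $M=\max_{V\in\mathcal U}Y(\partial V)$. Then*
$$\mathbb E e^{M/2}\le NK^{2w},\qquad \mathbb EM\le2\ln N+4w\ln K.$$
*In particular, exponentials of mean 1 give $\mathbb Ee^{M/2}\le N^3$ and $\mathbb EM\le6\ln N$.*

*Proof.* (I) If $x\in U$, choose a minimal element $a$ of $U$ with $a\le x$, and take $a^+$. An upper set that omits $x$ also omits $a$. In particular $a\notin A$ when $x\notin A$, while $a\in U\subseteq B$. If $x\notin U$, choose a maximal element $a$ of $X\setminus U$ with $a\ge x$, take $a^-$, and argue symmetrically.

(II) For an upper set $V$,
$$\begin{aligned}
-\mathbf 1[a^+\in\partial V]&=\mathbf 1[\text{some }x<a\text{ is in }V]-\mathbf 1[a\in V],\\
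-\mathbf 1[a^-\in\partial V]&=\mathbf 1[a\in V]-\mathbf 1[\text{every }x>a\text{ is in }V].
\end{aligned}$$
Each term on the right, with its sign, is submodular.

Upper sets are the closures of the graph with an arc $x\to x'$ whenever $x<x'$. The terms $\mathbf 1[a\in V]$ are node costs. For the first remaining term, add a node of cost $\xi_{a^+}$ with an arc from every $x<a$. For the second, add a node of cost $-\xi_{a^-}$ with an arc to every $x>a$. Minimizing over the auxiliary nodes gives exactly these terms.

(III) Bound $e^{M/2}$ by $\sum_V e^{Y(\partial V)/2}$, then use independence and Jensen's inequality. Exponentials of mean 1 have $K=2$, and $4^w\le N^2$ by (1). ∎

### 4.1 Algorithm

> **Algorithm 1: CornerSelect**
>
> **Input:** costs $c\in\mathbb R^X$ and a scale $\sigma>0$.
>
> 1. For each symbol $\kappa$, draw an independent exponential $\xi_\kappa$ of mean $\sigma$.
> 2. Return the $U\in\mathcal U$ minimizing $c(U)-\xi(\partial U)$.

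Distinct upper sets have distinct sets of corners, so the minimizer is almost surely unique.

**Theorem 4 (Correctness of Algorithm 1).** *Algorithm 1 uses one minimum cut on $O(m)$ nodes. Furthermore:*

**I.** *If $c$ is replaced by $c+\delta$, the probability of each output changes by a factor of at most $e^{\|\delta\|_1/\sigma}$.*

**II.** *The output satisfies $c(U)-\min_Vc(V)\le\max_V\xi(\partial V)$. The right side has expectation at most $6\sigma\ln N$.*

*Proof.* The implementation is Lemma 3.II. For part I, fix $U$ and define
$$s=\sum_x|\delta_x|\,e_{\kappa(U,x)},$$
where $e_\kappa$ is a coordinate vector. By Lemma 3.I, every upper set $V$ satisfies
$$s(\partial U)-s(\partial V)\ \ge\sum_{x\in U\triangle V}|\delta_x|\ \ge\ \delta(U)-\delta(V). \tag{3}$$
So if $U$ is the unique minimizer for $(c,\xi)$, it is the unique minimizer for $(c+\delta,\xi+s)$. The vector $s$ is nonnegative and does not depend on $\xi$. Translation by $s$ multiplies the density of $\xi$ by $e^{-\|\delta\|_1/\sigma}$. This proves one direction, and the other follows by exchanging the two cost vectors.

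For part II, every $V$ satisfies $c(U)-\xi(\partial U)\le c(V)-\xi(\partial V)\le c(V)$. Now apply Lemma 3.III. ∎

Up to an additive constant, the objective of (C) is $c(U)$ with $c_x=\sum_{i:x_i=x}(1-2y_i)$. Replacing a record changes $c$ by at most 2 in $\ell_1$ norm. Taking $\sigma=2/\varepsilon$ proves Theorem 1.I.

## 5 Extension to Real-Valued Functions

Every level set of a monotone function is an upper set. We reward the corners of these sets at dyadic levels, with rewards proportional to the spacing of the levels. Beyond a depth $T$ the spacing is small enough that we can instead perturb each element separately.

Fix an integer $T\ge1$. Set $J=T$ if $\varepsilon n\le m$, and $J=T+\lceil\log_2n\rceil$ otherwise. Let $\mathcal F_J$ be the set of monotone functions with values in $\{0,2^{-J},\dots,1-2^{-J}\}$. Write $\lfloor v\rfloor_t=2^{-t}\lfloor2^tv\rfloor$, and put
$$\sigma_t=\begin{cases}8T/\varepsilon,&t\le T,\\ 8(t-T)^2/\varepsilon,&t>T,\end{cases}\qquad\qquad \rho_T=\frac{T\,2^{-T}\min\{m,\varepsilon n\}}{\varepsilon}.$$

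> **Algorithm 2: MultiscaleRegression**
>
> 1. Draw independent exponentials, each of mean $2^{1-t}\sigma_t$:
>    - $\xi^{t,j}_\kappa$, for $1\le t\le T$, $1\le j<2^t$ and every symbol $\kappa$;
>    - $\zeta^t_{x,j}$, for $T<t\le J$, $0\le j<2^t$ and $x\in X$.
> 2. Return the $f\in\mathcal F_J$ minimizing $F_S(f)-R(f)$, where
> $$R(f)=\sum_{t=1}^T\sum_{j=1}^{2^t-1}\xi^{t,j}\big(\partial\{f\ge j2^{-t}\}\big)+\sum_{t=T+1}^J\sum_{x\in X}\zeta^t_{x,\lfloor 2^tf(x)\rfloor}.$$

We also need a variant. The *refinement* of a public function $h\in\mathcal F_T$ omits the first sum from $R$ and minimizes only over those $f\in\mathcal F_J$ with $\lfloor f\rfloor_T=h$.

**Theorem 5 (Correctness of Algorithm 2).** *Both versions use one minimum cut on $O(m2^J)$ nodes. Furthermore:*

**I.** *Algorithm 2 is $\varepsilon$-private, and*
$$\mathbb EF_S(f)\le F_S(f^*)+96\,T^2\ln N/\varepsilon+O(\rho_T).$$

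**II.** *The refinement of $h$ is $\varepsilon/2$-private. For every monotone $f^\circ$ with $h\le f^\circ\le h+2^{-T}$, its output satisfies $\mathbb EF_S(f)\le F_S(f^\circ)+O(\rho_T)$.*

*Proof.* See appendix A.1. ∎

## 6 Convex Losses and Credited Corners

One factor of $T$ in Theorem 5 comes from dividing the privacy budget among the depths. The other comes from adding up the errors of the depths. For convex losses we can remove almost all of the second factor.

We choose the level sets by bisection. When a corner is selected, we publish a noisy copy of its reward, which the corner keeps as a *credit* in later rounds. The analysis then telescopes. At each level, the error is bounded by the rewards on a single final set of corners.

Let $\ell'$ be the right derivative of $\ell$ in its first argument, and define
$$c_\theta(x)=\sum_{i:x_i=x}\ell'(\theta,y_i),\qquad 0<\theta<1.$$
By convexity, $c_\theta(x)$ is nondecreasing in $\theta$. Integrating each loss gives
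$$F_S(f)=F_S(0)+\int_0^1c_\theta(\{f>\theta\})\,d\theta. \tag{4}$$

### 6.1 Algorithm

A *node* consists of a dyadic interval $I$, upper sets $A\subseteq B$, and a nonnegative vector $b$ of credits. Its *window* $B\setminus A$ is the set of elements whose values will lie in $I$.

> **Algorithm 3: CreditedBisection**
>
> Set $\sigma=8T/\varepsilon$ and start from the node $([0,1),\emptyset,X,0)$. In each of $T$ rounds, process every current node $(I,A,B,b)$ as follows.
>
> 1. For symbols located in the window, draw independent exponentials $\xi_\kappa$ of mean $\sigma$. For all other symbols, set $\xi_\kappa=\sigma$.
> 2. Let $\mu$ be the midpoint of $I$. Find the upper set $U$ with $A\subseteq U\subseteq B$ that minimizes $c_\mu(U)-(b+\xi)(\partial U)$.
> 3. *Credit* each $\kappa\in\partial U$ located in the window: draw an independent centered Laplace variable $\eta_\kappa$ of scale $\sigma$, and set $b'_\kappa=b_\kappa+\max\{0,\xi_\kappa+\eta_\kappa\}$. For all other symbols, set $b'_\kappa=b_\kappa$.
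> 4. Replace the node by two children. The lower half of $I$ receives $(U,B,b')$, and the upper half receives $(A,U,b')$.
>
> Let $h(x)$ be the left endpoint of the final interval whose window contains $x$. Return the refinement of $h$.

In each round the windows partition $X$. A node with $I=[\alpha,\beta)$ has $A=\{h\ge\beta\}$ and $B=\{h\ge\alpha\}$, so $h$ is monotone. Step 2 is one minimum cut, and its minimizer is almost surely unique by Lemma 3.I.

**Theorem 6 (Correctness of Algorithm 3).** *For a convex Lipschitz loss, Algorithm 3 is $\varepsilon$-private and*
$$\mathbb EF_S(f)\le F_S(f^*)+O\Big(\frac{T(\ln N+w\ln(2T))}{\varepsilon}+\rho_T\Big).$$

*Proof.* See appendix A.2. ∎

## 7 Lower Bounds and the Choice of Depth

Our lower bound rests on the following result, whose constant we have rounded down.

**Theorem 7 (Linial and Saks, 1985).** *Every nonempty finite partially ordered set has an element that belongs to at least $1/6$ and at most $5/6$ of its upper sets.*

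**Theorem 8.** *Consider any $\varepsilon$-private algorithm that outputs a function $f:X\to[0,1]$, monotone or not. Classify $x$ by $\mathbf 1[f(x)\ge1/2]$.*

**I.** *On some dataset labeled by an upper set, the expected number of misclassified records is at least $\frac1{21}\min\{n/2,\ \ln N/(16\varepsilon)\}$.*

**II.** *For some distribution labeled by an upper set, the expected classification error after $n$ independent samples is at least $\frac1{21}\min\{1,\ \ln N/(16\varepsilon n)\}$.*

*Proof.* See appendix A.3. ∎

In part I the optimal loss is zero, while a misclassified record has absolute loss at least $1/2$ and squared loss at least $1/4$. This proves Theorem 1.IV. We also obtain the exact rate for learning.

**Corollary 9.** *On every order, the minimax expected excess error for $\varepsilon$-private agnostic learning of monotone classifiers is*
$$\Theta\Big(\min\Big\{1,\ \sqrt{w/n}+\frac{\ln N}{\varepsilon n}\Big\}\Big).$$
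*It is attained by a proper learner that computes one minimum cut.*

*Proof.* The sets shattered by $\mathcal U$ are exactly the antichains, so its VC dimension is $w$. For such a class, the expected uniform deviation of empirical errors is $O(\sqrt{w/n})$, and every learner has worst-case expected excess error $\Omega(\min\{1,\sqrt{w/n}\})$ (Anthony and Bartlett, 1999, chapters 4 and 5). Combine these facts with Theorems 1.I and 8.II. ∎

### 7.1 Choosing the Depth Without Counting

We would like to take $T\approx\Lambda$, but $\Lambda$ depends on $N$. The lower bound lets us estimate $\ln N$ to within a constant factor without using any data.

*Proof of Theorem 1.II and 1.III.* Let $M=\max_V\xi(\partial V)$, with exponential rewards of mean 1. A sample of $M$ costs one minimum cut.

At $\varepsilon=1/2$ our algorithm for (C) has $\sigma=4$. By Theorem 4.II, its expected excess number of mistakes is at most $4\,\mathbb EM$. Theorem 8.I with $n$ large, together with Lemma 3.III, therefore gives
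$$\frac{\ln N}{672}\le\mathbb EM\le6\ln N.$$
The bound $\mathbb Ee^{M/2}\le N^3$ also gives $\mathbb EM^2=O(\ln^2N)$.

Let $\bar M$ be the average of $m$ independent samples of $M$, and set
$$H=\max\{1,\bar M\},\qquad T=\big\lceil\log_2\big(2+\min\{m,\varepsilon n\}/H\big)\big\rceil.$$
This choice is independent of the records, so it does not affect privacy. It ensures $2^T=O(m)$, so both algorithms take polynomial time. It also ensures $\rho_T\le TH/\varepsilon$, and we have $\mathbb EH=O(\ln N)$.

If $\bar M\ge\mathbb EM/2$, then $T=O(\Lambda)$, and Theorems 5 and 6 give the claimed bounds. By Chebyshev's inequality, the opposite event has probability $O(1/m)$. On that event $T=O(\log m)$ and $H=O(\ln N)$. Its contribution to the expected excess risk is thus
$$O\Big(\frac{\log^2m}{m}\cdot\frac{\ln N}{\varepsilon n}\Big)=O\Big(\frac{\ln N}{\varepsilon n}\Big).\qquad\blacksquare$$

## 8 Conclusion

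Random rewards on the corners of level sets make private isotonic regression tractable on every finite partial order. The resulting error is governed by the logarithm of the number of upper sets, although the algorithms neither count these sets nor sample them uniformly. For classification, the rate is optimal in all parameters. For regression, it remains open whether the factors involving $\Lambda$ can be removed on every order.

## A Proofs

### A.1 Proof of Theorem 5

**Implementation.** For $x\in X$ and $1\le j<2^J$, create a node $(x,j)$ representing the statement $f(x)\ge j2^{-J}$. Add arcs $(x,j)\to(x,j-1)$ for $j\ge2$, and $(x,j)\to(x',j)$ for $x<x'$. Closures then correspond to members of $\mathcal F_J$.

Any function of the single value $f(x)$ is affine in the indicators of the nodes $(x,j)$. This covers the losses and the $\zeta$ terms. Lemma 3.II covers the fewer than $2^{T+1}$ corner terms. The refinement only forces some nodes in or out.

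**Privacy.** Write $R_s$ for the reward function with noise vector $s$. Fix $f\in\mathcal F_J$ and $x\in X$. We construct a nonnegative vector $s_x$ as follows. For each $t\le J$, let $j=\lfloor2^tf(x)\rfloor$.

- If $t\le T$, then for each $k\in\{j,j+1\}\cap[1,2^t-1]$, place $2^{1-t}$ on the coordinate $\xi^{t,k}_\kappa$ with $\kappa=\kappa(\{f\ge k2^{-t}\},x)$.
- If $t>T$, place $2^{1-t}$ on the coordinate $\zeta^t_{x,j}$.

We claim that every $g\in\mathcal F_J$ satisfies
$$R_{s_x}(f)-R_{s_x}(g)\ge|f(x)-g(x)|. \tag{5}$$
Every coordinate in the support of $s_x$ occurs in $R(f)$, so the left side is nonnegative. Suppose $g(x)\ne f(x)$, and let $t$ be the first depth at which $\lfloor f(x)\rfloor_t\ne\lfloor g(x)\rfloor_t$. Then $|f(x)-g(x)|\le2^{1-t}$.

If $t>T$, the coordinate $\zeta^t_{x,j}$ is absent from $R(g)$. If $t\le T$, then at one of the chosen levels $k2^{-t}$ the level sets of $f$ and $g$ disagree at $x$. By Lemma 3.I, the corresponding coordinate is absent from $R(g)$. This proves (5). It also shows that distinct functions collect distinct sets of noise variables, so ties have probability zero.

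Now let $S'$ be obtained from $S$ by replacing a record at $x$ with one at $x'$. The difference $F_S(g)-F_S(f)$ changes by at most
$$|f(x)-g(x)|+|f(x')-g(x')|.$$
By (5), if $f$ is the unique minimizer for $S$, it is also the unique minimizer for $S'$ after the noise is translated by $s_x+s_{x'}$. This fixed translation lowers the log density by at most
$$2\Big(\sum_{t\le T}\frac2{\sigma_t}+\sum_{t>T}\frac1{\sigma_t}\Big)\le2\Big(\frac\varepsilon4+\frac{\varepsilon\pi^2}{48}\Big)<\varepsilon.$$
In the refinement, all candidates agree through depth $T$. Only the coordinates with $t>T$ are then needed, and the bound is $\varepsilon\pi^2/24<\varepsilon/2$.

**Accuracy.** For part I, compare the output with $\min\{\lfloor f^*\rfloor_J,\ 1-2^{-J}\}$. For part II, compare it with $\min\{\lfloor f^\circ\rfloor_J,\ h+2^{-T}-2^{-J}\}$. Each comparator is feasible, and the rounding increases $F_S$ by at most $n2^{-J}\le\rho_T$. Since $R\ge0$, the output exceeds the comparator in loss by at most $\max_gR(g)$.

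By Lemma 3.III, the expected maximum of the first sum in $R$ is at most
$$\sum_{t\le T}2^t\cdot6\cdot2^{1-t}\sigma_t\ln N=96\,T^2\ln N/\varepsilon.$$
The second sum is present only when $m<\varepsilon n$. The maximum of $2^t$ exponentials of mean 1 has expectation at most $1+t$. The expected maximum of the second sum is therefore at most
$$m\sum_{t>T}2^{1-t}\sigma_t(1+t)\le\frac{16\,m\,2^{-T}}{\varepsilon}\sum_{k\ge1}2^{-k}k^2(1+T+k)=O(\rho_T).\qquad\blacksquare$$

### A.2 Proof of Theorem 6

**Step 1: Privacy.** Regard the output of a round as the list of selected sets $U$, together with the values $\xi_\kappa+\eta_\kappa$ at the credited corners. Given the earlier outputs, all current nodes are public.

A record affects the minimization only at the node whose window contains it. At every other node it contributes a constant. Since $|\ell'|\le1$, replacing a record changes the costs inside the windows by at most 2 in total $\ell_1$ norm.

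Fix the selected sets, and form the translation $s$ of (3) at each node. By Lemma 3.I, $s$ is supported on credited corners. Its total norm is at most 2. The map $(\xi,\eta)\mapsto(\xi+s,\eta-s)$ reproduces the output of the round on the neighboring dataset, and it lowers the log density by at most $4/\sigma$.

By composition, the $T$ rounds cost $4T/\sigma=\varepsilon/2$. The refinement costs a further $\varepsilon/2$.

**Step 2: A telescoping bound.** Define the monotone function
$$f^\circ=\max\{h,\ \min\{f^*,\,h+2^{-T}\}\}.$$
By Theorem 5.II, it suffices to bound $\mathbb EF_S(f^\circ)-F_S(f^*)$.

Fix a non-dyadic $\theta\in(0,1)$. Let $(A_t,B_t,b_t)$ belong to the node whose interval contains $\theta$ after $t$ rounds, and set
$$V_t=(\{f^*>\theta\}\cap B_t)\cup A_t,\qquad \Psi_t=c_\theta(V_t)-b_t(\partial V_t)-\sigma|\partial V_t|.$$
Thus $V_0=\{f^*>\theta\}$ and $V_T=\{f^\circ>\theta\}$. We show that $\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}$.

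Condition on the first $t-1$ rounds. Let $\mu$, $\xi$ and $U$ refer to the node containing $\theta$ in round $t$, and write
$$G_u(V)=c_u(V)-(b_{t-1}+\xi)(\partial V).$$
This function is submodular by Lemma 3.II.

Suppose first that $\theta>\mu$. Then $V_t=V_{t-1}\cap U$. The set $V_{t-1}\cup U$ is feasible in step 2 of the algorithm, so
$$G_\mu(V_t)\le G_\mu(V_{t-1})+G_\mu(U)-G_\mu(V_{t-1}\cup U)\le G_\mu(V_{t-1}).$$
Since $c_\theta\ge c_\mu$ and $V_t\subseteq V_{t-1}$, it follows that
$$G_\theta(V_t)\le G_\theta(V_{t-1}). \tag{6}$$
If $\theta<\mu$, then $V_t=V_{t-1}\cup U$ and $c_\theta\le c_\mu$. The same argument, with union and intersection exchanged, again gives (6).

The set $V_{t-1}$ is fixed by the conditioning, and each $\xi_\kappa$ has mean $\sigma$. Hence $\mathbb EG_\theta(V_{t-1})=\Psi_{t-1}$.

To handle the left side of (6), condition further on $U$, which determines $V_t$. We claim that every symbol $\kappa$ satisfies
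$$\mathbb E[\,b_{t-1,\kappa}+\xi_\kappa\mid U\,]\le\mathbb E[\,b_{t,\kappa}+\sigma\mid U\,]. \tag{7}$$
There are three cases.

- If $\kappa$ is located outside the window, then $\xi_\kappa=\sigma$.
- If $\kappa$ is credited, its credit increases by at least $\xi_\kappa+\eta_\kappa$. The variable $\eta_\kappa$ is centered and independent of $U$.
- Otherwise $\kappa$ is located in the window and $\kappa\notin\partial U$. Raising $\xi_\kappa$ helps only the competitors of $U$. With the other coordinates fixed, the indicator that $U$ is selected is therefore nonincreasing in $\xi_\kappa$. Its covariance with $\xi_\kappa$ is nonpositive, so $\mathbb E[\xi_\kappa\mid U]\le\sigma$.

Summing (7) over $\partial V_t$ gives $\mathbb E\Psi_t\le\mathbb EG_\theta(V_t)$, which is at most $\Psi_{t-1}$ by (6). As $\Psi_0\le c_\theta(V_0)$, we conclude that
$$\mathbb E\,c_\theta(V_T)-c_\theta(V_0)\le2w\sigma+\mathbb E\,b_T(\partial V_T). \tag{8}$$

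**Step 3: The final credits.** We may suppose that every node draws an exponential and a Laplace variable for every symbol, and discards those it does not use. Along the path of $\theta$, let $\sigma Y_{t,\kappa}$ be the exponential drawn in round $t$ plus the absolute value of the Laplace variable. The $Y_{t,\kappa}$ are independent, and each is a sum of two independent exponentials of mean 1. The credit given to $\kappa$ in round $t$ is at most $\sigma Y_{t,\kappa}$.

Define
$$Z_\kappa=\max\Big\{0,\ \max_{1\le r\le r'\le T}\sum_{t=r}^{r'}(Y_{t,\kappa}-5)\Big\}.$$
We have $\mathbb Ee^{(Y_{t,\kappa}-5)/2}=4e^{-5/2}<1/2$. Summing over the intervals $[r,r']$ gives $\mathbb Ee^{Z_\kappa/2}\le1+T$. Lemma 3.III then yields
$$\mathbb E\max_VZ(\partial V)\le2\ln N+4w\ln(1+T). \tag{9}$$

Let $k_\theta(\kappa)$ be the difference between the last and first rounds in which $\kappa$ is credited along the path of $\theta$. Set it to zero if $\kappa$ is never credited. Then
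$$b_{T,\kappa}\le\sigma\big(Z_\kappa+5(k_\theta(\kappa)+1)\big). \tag{10}$$

We next show that, for every outcome of the algorithm and every $j\ge1$,
$$\int_0^1\#\{\kappa:k_\theta(\kappa)\ge j\}\,d\theta\le2wT\,2^{-j}. \tag{11}$$
Suppose that $k_\theta(\kappa)\ge j$, and that $\kappa$ is first credited at the node with interval $I\ni\theta$. Windows shrink along a path, so $\kappa$ is still located in the window $j$ steps below $I$ on the path of $\theta$. Only one of the $2^j$ descendants at that depth has this property. The pair $(I,\kappa)$ thus accounts for a set of $\theta$ of measure at most $2^{-j}|I|$. Each node credits at most $2w$ corners, and the lengths of all processed intervals sum to $T$. This proves (11).

Let $q=\lceil\log_2T\rceil$. Using $|\partial V_T|\le2w$ and (11),
$$\int_0^1\sum_{\kappa\in\partial V_T}(k_\theta(\kappa)+1)\,d\theta\le2w(q+1)+\sum_{j>q}2wT2^{-j}\le2w(q+2). \tag{12}$$
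Finally, integrate (8) over $\theta$ and apply (4), (9), (10) and (12):
$$\mathbb EF_S(f^\circ)-F_S(f^*)\le\sigma\big(2w+2\ln N+4w\ln(1+T)+10w(q+2)\big).$$
Substituting $\sigma=8T/\varepsilon$ completes the proof. ∎

### A.3 Proof of Theorem 8

**Step 1: A complete tree.** Let $x_0$ be a maximal element of $X$, and let $N'$ be the number of upper sets of $X'=X\setminus\{x_0\}$. Adding $x_0$ to any of these gives an upper set of $X$. Since $N'\ge\max\{2,N/2\}$, we have $N'^2\ge N$, and so
$$D:=\lceil\log_6N'\rceil\ge\tfrac14\ln N.$$

We build a complete binary tree of depth $D$. Each node asks whether some element of $X'$ belongs to an upper set. After a consistent sequence of answers, the remaining upper sets correspond bijectively to the upper sets of the suborder of undetermined elements. We ask about an element supplied by Theorem 7 for this suborder. After $j<D$ answers, at least $N'6^{-j}>1$ upper sets remain, so the construction can continue along both branches.

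Thus each $s\in\{0,1\}^D$ defines elements $x_1(s),\dots,x_D(s)$, where $x_j(s)$ depends only on $s_1,\dots,s_{j-1}$. Some upper set of $X$ contains $x_0$ and gives each $x_j(s)$ the label $s_j$.

For $d\le D$, let $Z_d(f,s)$ be the number of $j\le d$ for which $f$ misclassifies $(x_j(s),s_j)$. If $f$ is fixed and $s$ is uniform, then $Z_d$ is binomial with parameters $d$ and $1/2$. Therefore
$$\mathbb E_s\,e^{-3Z_d(f,s)}=\Big(\frac{1+e^{-3}}2\Big)^d\le e^{-d/2-d/7}. \tag{13}$$
Let $S_0$ be the dataset consisting of $n$ copies of $(x_0,1)$.

**Step 2: Part I.** Put $r=\min\{n,\lfloor1/(2\varepsilon)\rfloor\}$ and $d=\min\{D,\lfloor n/r\rfloor\}$. Let $S_s$ contain $r$ copies of $(x_j(s),s_j)$ for each $j\le d$, with all other records equal to $(x_0,1)$.

The dataset $S_s$ differs from $S_0$ in $rd$ records, and $\varepsilon rd\le d/2$. By privacy, the output distribution on $S_s$ is at most $e^{d/2}$ times the output distribution on $S_0$. The latter does not depend on $s$. For uniform $s$ and $f$ computed from $S_s$, (13) therefore gives $\mathbb Ee^{-3Z_d}\le e^{-d/7}$. By Jensen's inequality, $\mathbb EZ_d\ge d/21$.

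Hence some $S_s$ has at least $rd/21$ misclassified records in expectation. If $r=n$, then $rd=n$. Otherwise $r\ge1/(4\varepsilon)$, and
$$rd\ge\min\{n/2,\ rD\}\ge\min\{n/2,\ \ln N/(16\varepsilon)\}.$$

**Step 3: Part II.** Put $p=\min\{1,D/(4\varepsilon n)\}$. Let $P_s$ give mass $p/D$ to each $(x_j(s),s_j)$ and the remaining mass to $(x_0,1)$. A sample from $P_s$ differs from $S_0$ in $Q$ records, where $Q$ is binomial with parameters $n$ and $p$. Since $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb Ee^{\varepsilon Q}\le e^{np(e^\varepsilon-1)}\le e^{D/2}.$$
The output distribution under $P_s$ is thus at most $e^{D/2}$ times the output distribution on $S_0$. As in Step 2, $\mathbb EZ_D\ge D/21$. The classification error under $P_s$ is at least $pZ_D/D$, so for some $s$ its expectation is at least $p/21$. ∎

## References

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

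F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. *NeurIPS*, 2018.

K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR* 12, 2011.

M. Dalirrooyfard, S. Mitrović and Y. Nevmyvaka. Nearly tight bounds for differentially private multiway cut. *NeurIPS*, 2023.

Z. Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.

C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica* 38, 2004.

V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing* 44, 2015.

B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Private isotonic regression. *NeurIPS*, 2022. arXiv:2210.15175.

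G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris* 262, 1966.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

D. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics* 16, 2003.

H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI* 25, 2003.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS* 71, 2005.

H. Koepke and M. Meila. An algorithmic theory of dependent regularizers, part 1: Submodular structure. arXiv:1312.1970, 2013.

N. Linial and M. Saks. Every poset has a central element. *Journal of Combinatorial Theory, Series A* 40, 1985.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.
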